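# Avalanches and excess quadratic variation in the path of sample Fréchet means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suitably rescaled, the sample Fréchet means of i.i.d. random variables on a Riemannian manifold converge to a Brownian motion. We find the limit of the individual steps of this path, with no hypothesis on the geometry of the cut locus. The limit is a random walk composed with a random monotone map, built from a conditioned Poisson process of hyperplanes. When the density of the data does not vanish on the codimension-one part of the cut locus, one new observation can set off an avalanche among the old ones. Exactly in this case, no Markov recursion reproduces the steps, the quadratic variation of the path converges to a larger value than that of the limiting diffusion, and the jackknife has a random limit. On the circle, the law of the steps and the excess variation are computed explicitly.

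## 1. Introduction

Angles, axes, rotations and shapes are data with values in a manifold, and their usual summary is the Fréchet mean. For a random variable $X$ on a Riemannian manifold $\mathbf M$ with distance $\rho$, this is the point $\mu$ minimising $\mathrm E[\rho(\cdot,X)^2]$. The sample Fréchet mean $\mu_n$ of $X_1,\dots,X_n$ is defined in the same way from the empirical measure.

The central limit theorems of [6] and [14] give $\sqrt n\exp_\mu^{-1}(\mu_n)$ the limiting covariance $H^{-1}\Gamma H^{-1}$. Here $\Gamma$ is the covariance of $\xi=\exp_\mu^{-1}(X)$ and $H$ is the expected Hessian of $\frac12\rho(\cdot,X)^2$ at $\mu$. If the density is positive on the cut locus of $\mu$, then $H$ may have to be replaced by a smaller operator $\Lambda$. This was shown for the circle in [11] and, under regularity assumptions, for compact manifolds in [12]; see [4] and [19] for more recent limit theorems. These results concern one sample size at a time.

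The whole path $k\mapsto\mu_k$ was studied by Le [16], who compared it with the stochastic gradient algorithm of [1]. Le obtained a Brownian limit by matching the steps of the path with those of a Markov chain. To first order, that chain responds to a new observation by the step $H^{-1}\xi_{n+1}/n$. This raises several questions. What are the steps in general? If $H$ has to be replaced by $\Lambda$, does a corrected Markov chain describe them? Can the diffusion coefficient be recovered from the steps, as the jackknife attempts to do?

We show that $n(\mu_{n+j}-\mu_n)$, read in normal coordinates, converges to $A(\xi_1+\dots+\xi_j)$, where $A$ is a random map independent of the $\xi_i$. The randomness comes from the few old observations whose cut loci pass within distance of order $1/n$ of $\mu_n$. When the mean crosses one of these, that observation pulls along a different geodesic, and this may cause further crossings. The map $A$ has derivative $H^{-1}$ almost everywhere, but its expectation is $\Lambda^{-1}$. The diffusion limit sees only the expectation, whereas the quadratic variation also sees the fluctuations.

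For example, on the unit circle let $\lambda<1$ be $2\pi$ times the density at the antipode of $\mu$. The limiting diffusion has variance $\mathrm E[\xi^2]/(1-\lambda)^2$ per unit time, while the quadratic variation of the rescaled path, per unit time, converges to
$$\frac{\mathrm E[\xi^2]}{(1-\lambda)^2}+\frac{2\pi\lambda\,\mathrm E|\xi|}{(1-\lambda)^3}.\tag{1}$$
An excess of this kind occurs for positive densities on every compact manifold that is not simply connected.

Several of the ideas used have precedents. The map $A$ is an inverse Lagrangian map of the inviscid Burgers equation, and its law on the circle is of the type found by Bertoin [5] for Lévy initial data. Lemma 4(i) is a multidimensional relative of the ballot theorems in [22]. We locate the sample mean by the Kac–Rice formula [3], as is done for minimum contrast estimators in [21]. The failure of the jackknife for the median, and its repair by deleting many observations, are classical; see [8] and [20].

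Section 2 finds the limit of the empirical Fréchet function on the scale $1/n$ near a fixed point. Section 3 studies the map $A$. Section 4 replaces the fixed point by the sample mean, which changes the limit. The main result is in Section 5.

## 2. An auxiliary random potential

Let $\mathbf M$ be a smooth, complete, connected Riemannian manifold of dimension $d$. Write $c(p,x)=\frac12\rho(p,x)^2$, and let $\mathcal C_p$ be the cut locus of $p$. Let $X_1,X_2,\dots$ be i.i.d. with a continuous, compactly supported density $f$, and suppose that $F(p)=\mathrm E[c(p,X_1)]$ has a unique minimiser $\mu$. Put $\xi_i=\exp_\mu^{-1}(X_i)$ and $S_k=\xi_1+\dots+\xi_k$. The $\xi_i$ are bounded and centred, with a density and with covariance $\Gamma$.

We use normal coordinates at $\mu$, so that $\mu=0$. A point outside the chart is identified with one of its shortest preimages under $\exp_\mu$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

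We need the following known facts.

* The function $c$ is locally semiconcave on $\mathbf M\times\mathbf M$ [9]. It is smooth where $x\notin\mathcal C_p$, and $\mathcal C_p$ has volume zero.
* Call $x\in\mathcal C_\mu$ a *cleave point* if exactly two minimal geodesics join $\mu$ to $x$, and $x$ is conjugate along neither. The cleave points form a smooth hypersurface. The rest $Z$ of $\mathcal C_\mu$ is closed, with Hausdorff measure $\mathcal H^{d-1}(Z)=0$ [10]. Bounded subsets of $\mathcal C_\mu$ have finite $\mathcal H^{d-1}$-measure [13].
* The sample mean $\mu_n$ is a.s. unique [2]. It never lies in the cut locus of one of $X_1,\dots,X_n$ ([17], [18], applied to the empirical measure).

At a cleave point $x$, let $\xi_\pm$ and $\eta_\pm$ be the initial and final velocities of the two geodesics, parametrised by $[0,1]$. Define a symmetric measure on $\mathbb R^d\setminus\{0\}$ by
$$\nu=\int_{\mathcal C_\mu\setminus Z}\bigl(\delta_{\xi_+-\xi_-}+\delta_{\xi_--\xi_+}\bigr)\frac{f(x)}{|\eta_+-\eta_-|}\,\mathcal H^{d-1}(dx).$$
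The geodesic flow is locally Lipschitz, so $|\xi_+-\xi_-|\le C|\eta_+-\eta_-|$ on $\operatorname{supp}f$. Hence $\int|z|\,\nu(dz)<\infty$. Put
$$H=\mathrm E[\partial_p^2c(\mu,X_1)],\qquad \Lambda=H-\tfrac12\int z\otimes z\,\nu(dz),\qquad Q(u)=\tfrac12\langle\Lambda u,u\rangle .$$
Lemmas 1 and 2 show that $H$ exists and that $\Lambda$ is the Hessian of $F$ at $\mu$. Our last standing assumption is that **$\Lambda$ is positive definite**.

Let $\Pi$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $\nu(dz)\,dt$, and define
$$\Phi(u)=\tfrac12\langle Hu,u\rangle-\sum_{(z,t)\in\Pi}\bigl(\langle z,u\rangle-t\bigr)_+ .\tag{2}$$
Only finitely many of the hyperplanes $\langle z,u\rangle=t$ meet any ball, and $\mathrm E[\Phi]=Q$.

Fix $\delta_0>0$ such that the closed ball $B$ of radius $10\delta_0$ about $\mu$ lies in the normal chart. For $|p|\le\delta_0$, $|u|\le8\delta_0n$ and a finite set $I$ of indices, define
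$$\Phi^I_{n,p}(u)=n\sum_{i\in I}\bigl\{c(p+u/n,X_i)-c(p,X_i)-\langle\partial_pc(p,X_i),u/n\rangle\bigr\}.$$
We omit $I$ when it is $\{1,\dots,n\}$, and write $H_{n,p}=\frac1n\sum_{i\le n}\partial_p^2c(p,X_i)$. Weak convergence of random functions refers to the uniform norm on each ball.

Let $N$ be a compact neighbourhood of $\operatorname{supp}f$. Choose $K$ so that $\psi(p,x)=\frac K2|p|^2-c(p,x)$ is convex in $p\in B$ for all $x\in N$. For $x\notin\mathcal C_p$ put
$$\varphi_{p,x}(v)=\psi(p+v,x)-\psi(p,x)-\langle\partial_p\psi(p,x),v\rangle .$$
This function is convex in $v$, satisfies $0\le\varphi_{p,x}(v)\le C|v|$, and gives
$$\Phi^I_{n,p}(u)=\frac{|I|}{n}\,\frac K2|u|^2-n\sum_{i\in I}\varphi_{p,X_i}(u/n).\tag{3}$$
The supremum of a nonnegative convex function over a cube is at most the sum of its values at the vertices. Bounds on expectations for fixed $u$ therefore extend to suprema over balls.

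The first lemma controls the part of the cut locus that has no simple description.

**Lemma 1.** *For every smooth $\chi:\mathbf M\to[0,1]$ supported in $N$, and all $p,p+v$ in the interior of $B$,*
$$\mathrm E[\chi(X_1)\varphi_{p,X_1}(v)]\le C|v|^2\!\int(\chi+|\nabla\chi|),\qquad \mathrm E[\chi(X_1)\|\partial_p^2\psi(p,X_1)\|]\le C\!\int(\chi+|\nabla\chi|).$$

*Proof.* By semiconcavity, the second distributional derivatives of $c$ in any product chart are measures. Off the cut locus, $-\partial_pc$ and $\partial_xc$ are the initial and final momenta of the geodesic from $p$ to $x$. Running the geodesic flow backwards gives $\partial_pc=G(x,\partial_xc)$ almost everywhere, with $G$ Lipschitz. Comparing difference quotients, first in $p$ and then in $x$, we obtain the inequalities of measures
$$|D_p\partial_pc|\le C|D_p\partial_xc|=C|D_x\partial_pc|\le C\bigl(dp\,dx+|D_x\partial_xc|\bigr).$$
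By semiconcavity in $x$, the right side is at most $C(C\,dp\,dx-\Delta_xc)$, where $\Delta_x$ is the Laplace–Beltrami operator.

Integrate against $w(p)\chi(x)$, with $w\ge0$ a test function, and integrate by parts in $x$. Since $\nabla_xc$ is bounded, the result is at most $C\int w\int(\chi+|\nabla\chi|)$. So the convex function $p\mapsto\int\chi(x)\psi(p,x)\,dx$ has Hessian bounded by $C\int(\chi+|\nabla\chi|)$. As $f$ is bounded and $\varphi\ge0$, the first inequality follows. The second follows from it by Fatou's lemma. ∎

**Lemma 2.** *If $p_n\to0$, then $H_{n,p_n}\to H$ in probability and $\Phi_{n,p_n}$ converges weakly to $\Phi$. Moreover, as $p,v\to0$,*
$$F(p+v)-F(p)-\langle\nabla F(p),v\rangle=Q(v)+o(|v|^2),\qquad \nabla F(p)=\Lambda p+o(|p|).\tag{4}$$

*Proof.* Let $\varepsilon>0$. Cover $Z\cap\operatorname{supp}f$ by finitely many balls whose radii have $\sum r_j^{d-1}$ small. (For $d=1$ the set $Z$ is empty.) This gives a function $\chi$ that equals $1$ near $Z\cap\operatorname{supp}f$, is supported within distance $\varepsilon$ of $Z$, and has $\int(\chi+|\nabla\chi|)\le\varepsilon$. Split each summand with the weights $\chi(X_i)$ and $1-\chi(X_i)$. By Lemma 1 and (3), the first part contributes $O(\varepsilon)$ in $L^1$ to $H_{n,p}$, and also to the supremum of $|\Phi_{n,p}|$ on a fixed ball.

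The support of $(1-\chi)f$ is covered by finitely many open sets on each of which, for $p$ near $0$, either $c$ is smooth or $c=\min(c_+,c_-)$ with $c_\pm$ smooth. In the second case, at $p=0$ and at a cleave point, we have $\partial_pc_\pm=-\xi_\pm$ and $\nabla_xc_\pm=\eta_\pm$. Suppose that $t=n(c_--c_+)(p,x)>0$, and put $z=\partial_p(c_+-c_-)(p,x)$. By Taylor's formula, an observation at $x$ contributes
$$\frac1{2n}\langle\partial_p^2c(p,x)u,u\rangle+O(n^{-2})-\bigl(\langle z,u\rangle-t+O(n^{-1})\bigr)_+$$
to $\Phi_{n,p}(u)$, uniformly for bounded $u$. On the other side the signs $\pm$ are exchanged. Where $c$ is smooth, the last term is absent.

The Hessians here are bounded, so their weighted average converges to $\mathrm E[(1-\chi(X_1))\partial_p^2c(0,X_1)]$. By the coarea formula and the continuity of $f$, $n$ times the law of $(x,t)$ converges, for bounded $t$ and on each side, to
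$$f(x)\,|\eta_+-\eta_-|^{-1}\,\mathcal H^{d-1}(dx)\,dt .$$
The corresponding point processes therefore converge to a Poisson process with this intensity. So the second part converges, in law and in expectation, to the version of (2) weighted by $1-\chi$.

Letting $\varepsilon\to0$ proves the first two claims. It also shows that $\mathrm E[\Phi_{n,p_n}]\to Q$ locally uniformly, which is the first expansion in (4). The second follows by comparing the expansions at $p$ and at $0$ with $|v|=|p|$. ∎

Say that two functions are *$(\varepsilon,L)$-close* on a set if they differ there by at most $\varepsilon(|u|^2+L^2)$.

**Lemma 3.** *For every $\varepsilon>0$ there are $\delta\in(0,\delta_0]$, $\kappa$ and $C$ with the following property. If $|p|\le\delta$, $|I|\le n$ and $L\ge1$, then $\Phi^I_{n,p}$ is $(\varepsilon,L)$-close to $\frac{|I|}nQ$ on $\{|u|\le2\delta n\}$, except with probability $Ce^{-\kappa L}$. The same holds for $\Phi$ and $Q$ on $\mathbb R^d$.*

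*Proof.* Convergence of convex functions on a dense set is locally uniform. So there are $\varepsilon'>0$ and a finite set $D\subset\{|u|\le4\}$ such that, for every $a\in[0,1]$, a convex function within $\varepsilon'$ of $a(\frac K2|u|^2-Q)$ on $D$ is within $\varepsilon$ of it on $\{|u|\le2\}$.

Let $U=2^jL\le2\delta n$ and $u\in UD$. The terms $n\varphi_{p,X_i}(u/n)$ lie in $[0,CU]$, and their expectations add up to at most $CU^2$. By Bernstein's inequality, their sum is within $\varepsilon'U^2/2$ of its mean, except with probability $2e^{-\kappa U}$. By (4), for small $\delta$, $\mathrm E[\Phi^I_{n,p}(u)]$ is within $\varepsilon'U^2/2$ of $\frac{|I|}nQ(u)$. Now use (3), and sum the exceptional probabilities over $D$ and $j\ge0$.

This treats $L\le2\delta n$. Larger $L$ are covered, after changing $\kappa$ and $C$, by monotonicity in $L$ and the bound $|\Phi^I_{n,p}|\le Cn^2$. The claim for $\Phi$ follows by Lemma 2. ∎

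We shall use closeness as follows. Let $\Psi$ be $(\varepsilon,L)$-close to $Q$ on a ball centred at $0$, with $\varepsilon$ small, and let $u$ minimise $\Psi+\ell$ on that ball. If $\ell$ is $a$-Lipschitz, comparison with the value at $0$ gives
$$|u|\le C(a+L).\tag{5}$$
If $\ell=-\langle s,\cdot\rangle$ and the ball contains $\Lambda^{-1}s$, comparison with the value at that point gives
$$|u-\Lambda^{-1}s|\le C\sqrt\varepsilon\,(|s|+L).\tag{6}$$
The constants in (5) and (6) depend only on $\Lambda$.

## 3. The minimisers of the potential

Define
$$A(s)=\operatorname*{arg\,min}_u\{\Phi(u)-\langle s,u\rangle\},\qquad R(s)=A(s)-\Lambda^{-1}s .$$
Minimisers exist by Lemma 3. They are subgradients of the convex conjugate of $\Phi$, so $A(s)$ is unique for almost every $s$. The kinks of $\Phi$ are concave, so no minimiser lies on a hyperplane. The first-order condition therefore reads
$$A(s)=H^{-1}\Bigl(s+\sum z\Bigr),\tag{7}$$
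where the sum is over the hyperplanes separating $A(s)$ from $0$. These crossings form the avalanche caused by $s$.

Let $\mathrm P^*$ be the law of $\Phi$ conditioned on the event $\{\Phi\ge0\text{ everywhere}\}$, and let $\mathrm E^*$ be its expectation.

**Lemma 4.**

(i) *$\mathrm P(\Phi\ge0)=\det\Lambda/\det H$.*

(ii) *For each $s$, the minimiser $A(s)$ is $\mathrm P^*$-a.s. unique and $\mathrm E^*[A(s)]=\Lambda^{-1}s$. All its moments are bounded for bounded $s$.*

(iii) *If $\nu\ne0$, then a.s. every level set of $R$ has Lebesgue measure zero.*

(iv) *For each $r>0$, with positive $\mathrm P^*$-probability, $A(s)=H^{-1}s$ for all $|s|\le r$.*

*Proof.* Put $\tau_u\Phi=\Phi(u+\cdot)-\Phi(u)-\langle\nabla\Phi(u),\cdot\rangle$. Modulo affine functions, $(\langle z,\cdot\rangle-t)_+$ equals $\frac12|\langle z,\cdot\rangle-t|$, which is unchanged when $(z,t)$ is replaced by $(-z,-t)$. Since $\nu$ is symmetric and $dt$ is translation invariant, $\tau_u\Phi$ has the law of $\Phi$.

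Let $\mathcal K=\{u:\tau_u\Phi\ge0\}$, the set of all minimisers. On each cell of the hyperplane arrangement, $\nabla\Phi$ is affine with linear part $H$. Up to null sets, $\nabla\Phi$ is thus a bijection from $\mathcal K$ onto $\mathbb R^d$ that multiplies volumes by $\det H$ and has inverse $A$. For the ball $B_r=\{|u|\le r\}$, this gives
$$\det H\cdot\operatorname{vol}(\mathcal K\cap B_r)=\operatorname{vol}\{s:A(s)\in B_r\}.$$
By Lemma 3 and (6), $R(s)=o(|s|)$ a.s. as $|s|\to\infty$. So the right side is asymptotic to $\det\Lambda\cdot\operatorname{vol}B_r$. Dividing by $\operatorname{vol}B_r$ and taking expectations proves (i), by bounded convergence.

Fix $s$. The map $T(u)=A(\nabla\Phi(u)+s)$ is uniquely defined for almost every $u\in\mathcal K$. By stationarity, this gives the uniqueness in (ii). The map $T$ preserves Lebesgue measure on $\mathcal K$, and $T(u)-u$ is a function of $\tau_u\Phi$.

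We now use mass transport; cf. [15]. For a functional $g\ge0$ and the unit lattice cubes $D_i$, $i\in\mathbb Z^d$, put
$$m(i,j)=\mathrm E\int_{\mathcal K\cap D_i}1_{\{T(u)\in D_j\}}\,g(\tau_{T(u)}\Phi)\,du .$$
This depends only on $j-i$, so $\sum_jm(0,j)=\sum_jm(j,0)$. That is,
$$\mathrm E^*[g(\tau_{A(s)}\Phi)]=\mathrm E^*[g(\Phi)].$$
Hence $A$ has stationary increments under $\mathrm P^*$, and $\mathrm E^*[A(ks)]=k\,\mathrm E^*[A(s)]$ for integers $k\ge1$. By Lemma 3, (5) and (6), the moments are bounded as stated and $A(ks)/k\to\Lambda^{-1}s$ in $L^1$. This proves (ii).

If $\nu\ne0$, then $H^{-1}\ne\Lambda^{-1}$. Given $\Pi$, the sum in (7) takes countably many values. A level set of $R$ therefore lies in countably many proper affine subspaces, which proves (iii).

For (iv), choose $L$ so that, with positive probability, $\Phi(u)>r|u|$ for all $|u|\ge L$. Removing the hyperplanes that meet $B_L$ only increases $\Phi$. These hyperplanes are independent of the others, and with positive probability there are none. So with positive probability the inequality holds and $\Phi=\frac12\langle H\cdot,\cdot\rangle$ on $B_L$. Then $\Phi\ge0$, and $A(s)=H^{-1}s$ for $|s|\le r$. ∎

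On the unit circle, $H=1$ and $\Lambda=1-\lambda$, where $\lambda=2\pi f(\pi)$. The derivative $\Phi'$ has slope $1$ and drops by $2\pi$ at the points of a Poisson process of rate $f(\pi)$.

**Lemma 5.** *On the unit circle, for $s>0$, $a=\lambda s/2\pi$ and $j=0,1,\dots$,*
$$\mathrm P^*\bigl(A(s)=s+2\pi j\bigr)=\frac{a(a+j\lambda)^{j-1}}{j!}\,e^{-a-j\lambda},$$
*the value for $j=0$ being $e^{-a}$. Consequently $\mathrm E^*[R(s)^2]=2\pi\lambda|s|/(1-\lambda)^3$ for all $s$.*

*Proof.* Put $b=s+2\pi j$, and let $\ell$ be the tangent line of $\Phi$ at $b$. The event $\{\Phi\ge0,\ A(s)=b\}$ is a.s. the intersection of three independent events:

* $\Phi\ge0$ on $(-\infty,0]$;
* there are $j$ kinks in $[0,b]$, and $\Phi\ge\max(0,\ell)$ on that interval;
* $\Phi\ge\ell$ on $[b,\infty)$.

The probabilities of the first and third multiply to $\mathrm P(\Phi\ge0)$. So the required probability is that of the second.

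Given that there are $j$ kinks in $[0,b]$, repeat them with period $b$, and let $\tilde\Phi$ be the resulting potential. Then $\tilde\Phi'(u+b)=\tilde\Phi'(u)+s$. The tangents at the multiples of $b$ have increasing slopes, so the inequality in the second event holds exactly when $\tilde\Phi\ge0$ on the whole line. The set $\mathcal K$ of $\tilde\Phi$ is periodic. It has measure $s$ in each period, because $\tilde\Phi'$ maps that part of it, with derivative $1$ and essentially bijectively, onto an interval of length $s$. The law of the kinks is invariant under rotations of $\mathbb R/b\mathbb Z$, so $0\in\mathcal K$ with conditional probability $s/b$.

Multiplying by the Poisson probability of $j$ kinks gives the formula. This generalised Poisson law has variance $a/(1-\lambda)^3$ [7]. Negative $s$ follow by symmetry. ∎

## 4. The potential seen from the sample mean

Write $\Phi_n=\Phi_{n,\mu_n}$ if $|\mu_n|\le\delta_0$, and $\Phi_n=0$ otherwise. Since $\mu_n$ depends on the whole sample, Lemmas 2 and 3 do not apply to $\Phi_n$ directly.

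Fix $p$ with $|p|\le\delta_0$, and put $\zeta_i=\partial_pc(p,X_i)$. Off the cut locus, $\zeta_i$ determines $X_i$. The $\zeta_i$ have mean $\nabla F(p)$ and a density $q_p$, which is bounded and has bounded support, uniformly in $p$. Define a measure $\mathrm P_{n,p}$ on the samples with $\sum_{i\le n}\zeta_i=0$ by
$$d\mathrm P_{n,p}=n^{d/2}\,q_p(\zeta_1)\cdots q_p(\zeta_{n-1})\,q_p\Bigl(-\sum_{i<n}\zeta_i\Bigr)\,d\zeta_1\cdots d\zeta_{n-1}.$$
This measure is symmetric in the observations. Its marginal on $m<n$ of them has density
$$n^{d/2}\,q_p^{*(n-m)}\Bigl(-\sum_{i\le m}\zeta_i\Bigr)\tag{8}$$
with respect to their i.i.d. law.

The characteristic functions of the $q_p$ are bounded in $L^2$ and satisfy $|\hat q_p(t)|\le1-\kappa\min(|t|^2,1)$. So the local limit theorem holds uniformly. That is, $q_p^{*k}\le Ck^{-d/2}$, and
$$\sup_s\bigl|k^{d/2}q_p^{*k}\bigl(k\nabla F(p)+\sqrt k\,s\bigr)-\gamma_\Gamma(s)\bigr|\to0\qquad(k\to\infty,\ p\to0),\tag{9}$$
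where $\gamma_\Gamma$ is the $N(0,\Gamma)$ density. In particular,
$$\text{the }\mathrm P_{n,p}\text{-marginal of at most }2n/3\text{ observations is at most }C\text{ times their i.i.d. law.}\tag{10}$$

Let $G(p,X_1,\dots,X_n)\ge0$ vanish for $|p|>\delta_0$. Writing $p=y/\sqrt n$, we have the Kac–Rice bound
$$\mathrm E[G(\mu_n,X_1,\dots,X_n)]\le\int dy\int G\;1_{\{\Phi_{n,p}\ge0\}}\det H_{n,p}\;d\mathrm P_{n,p}.\tag{11}$$
To see this, fix $X_1,\dots,X_{n-1}$. Off the cut loci, the equation $\sum\zeta_i=0$ expresses $X_n$ as a smooth function of $p$ on an open set, with Jacobian $|\det(nH_{n,p})|/|\det\partial_x\partial_pc|$. Also $q_p=f/|\det\partial_x\partial_pc|$. By the area formula, the right side of (11) is the expected sum of $G$ over the solutions $p$ with $\Phi_{n,p}\ge0$. The sample mean is one of these. At each of them $0\le H_{n,p}\le K$, so the determinant in (11) is bounded.

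**Lemma 6.** *For every small $\varepsilon>0$ there are $\delta$, $\kappa$ and $C$ such that the following hold for $n\ge2$ and $L\ge1$.*

(i) *Except with probability $Ce^{-\kappa n}$, the mean $\mu_n$ lies within $\delta$ of $\mu$, and so does every mean obtained by deleting one observation or adding one point of $\operatorname{supp}f$.*

(ii) *$\mathrm P(\sqrt n|\mu_n|>L)\le Ce^{-\kappa L}$.*

(iii) *The probability that $|\mu_n|\le\delta$ and $\Phi_n$ is not $(\varepsilon,L)$-close to $Q$ on $\{|u|\le2\delta n\}$ is at most $Ce^{-\kappa L}$.*

*Proof.* Take $\delta$ from Lemma 3 applied with $\varepsilon/2$. All the means lie in a fixed compact set, on which $F-F(\mu)$ is bounded away from zero outside the $\delta$-ball. Hoeffding's inequality on a finite net gives (i), since one observation changes the empirical Fréchet function by $O(1/n)$.

When $|\mu_n|\le\delta$, the point $n\mu_n$ minimises $\Phi_{n,0}-\langle S_n,\cdot\rangle$. So (ii) follows from (i), Lemma 3, (5), Hoeffding's inequality for $S_n$ and the boundedness of $\mu_n$.

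For (iii) we may assume, by (ii), that $\sqrt n|\mu_n|\le L$. If $\Phi_{n,p}$ is not $(\varepsilon,L)$-close to $Q$, then for one of the two halves $I$ of the sample, $\Phi^I_{n,p}$ is not $(\varepsilon/2,L)$-close to $\frac{|I|}nQ$. By (10) and Lemma 3, this event has $\mathrm P_{n,p}$-measure at most $Ce^{-\kappa L}$. Then (11) gives the bound $CL^de^{-\kappa L}$. ∎

For the quadratic variation we need convergence in a form that gives asymptotic independence from the past. Say that $\Xi_n\to\Xi$ *in the mixing sense* if
$$\mathrm E\bigl[Y_n\,h_n(\mu_n)\,\{g(\Xi_n)-\mathrm Eg(\Xi)\}\bigr]\to0$$
for every bounded continuous $g$, every $\theta<1$, all Borel functions $Y_n$ of $X_1,\dots,X_{[\theta n]}$ with values in $[0,1]$, and all Borel $h_n:\mathbf M\to[0,1]$. Equivalently, $\Xi_n$ converges weakly to $\Xi$ after reweighting by $Y_nh_n(\mu_n)$, along any subsequence on which the total weight stays bounded away from zero. The usual continuous mapping arguments therefore apply.

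**Proposition.** *The potentials $\Phi_n$ converge in the mixing sense to the law $\mathrm P^*$.*

*Proof.* It suffices to treat $g$ with values in $[0,1]$ that are Lipschitz for the uniform norm on some ball. We first prove an upper bound for $\mathrm E[Y_nh_n(\mu_n)g(\Phi_n)]$, and then show by comparing total masses that it is sharp.

Fix $\beta>0$. By Lemma 6, choose $r$ with $\mathrm P(\sqrt n|\mu_n|>r)\le\beta$. For large $k$, the functional
$$\hat g(\Psi)=g(\Psi)\Bigl(1-k\sup_{|u|\le k}(-\Psi(u))_+\Bigr)_+$$
is Lipschitz and dominates $g1_{\{\Psi\ge0\}}$, and it decreases to this function as $k\to\infty$. By Lemma 4(i) we can fix $k$ so that
$$\frac{\det H}{\det\Lambda}\,\mathrm E[\hat g(\Phi)]\le\mathrm E^*[g]+\beta .\tag{12}$$
By (10) and Lemma 2, applied to each half of the sample, $H_{n,p}\to H$ in $\mathrm P_{n,p}$-measure, uniformly for $|y|\le r$. So (11) gives
$$\mathrm E[Y_nh_n(\mu_n)g(\Phi_n)]\le\det H\int_{|y|\le r}h_n(p)\int Y_n\,\hat g(\Phi_{n,p})\,d\mathrm P_{n,p}\,dy+\beta+o(1).$$

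Let $\varepsilon<\min(\frac12,1-\theta)$, $m=[(1-\varepsilon)n]$ and $I=\{1,\dots,m\}$. By (3), (10) and Lemma 1, replacing $\Phi_{n,p}$ by $\Phi^I_{n,p}$ changes the integral by $O(\varepsilon)$, with a constant depending on $r$ and $\hat g$. The last $n-m$ observations can now be integrated out by (8).

As $p\to0$ we have $\mathrm E|\zeta_1+\xi_1|^2\to0$, and hence
$$\sum_{i\le m}\bigl(\zeta_i-\nabla F(p)\bigr)=-S_m+o_{\mathrm P}(\sqrt n).$$
Also $\sqrt n\,\nabla F(p)\to\Lambda y$ by (4). By (9), the main term therefore becomes, up to $o(1)$,
$$\det H\cdot\mathrm E\Bigl[Y_n\int_{|y|\le r}h_n(p)\,\gamma_{\varepsilon\Gamma}\bigl(S_m/\sqrt n-\Lambda y\bigr)\,\hat g(\Phi^I_{n,p})\,dy\Bigr].\tag{13}$$

We claim that $\hat g(\Phi^I_{n,p})$ may be replaced here by its expectation. For a deterministic function $w$ with $|w|\le1$, consider
$$U=\int_{|y|\le r}w(y)\,\hat g(\Phi^I_{n,p})\,dy .$$
By (3), replacing $X_i$ by $X_i'$ changes $U$ by at most $C\{b(X_i)+b(X_i')\}$, where
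$$b(x)=\int_{|y|\le r}\ \sup_{|u|\le k}n\varphi_{p,x}(u/n)\,dy .$$
Lemma 1 gives $\mathrm E[b(X_1)]\le C/n$.

There is also a deterministic bound on $b$. Convexity gives
$$\varphi_{p,x}(v)\le\psi(p+v,x)+\psi(p-v,x)-2\psi(p,x).$$
The integral of the right side over a segment parallel to $v$ telescopes. Since $\psi$ is Lipschitz, it is at most $C|v|^2$. Integrating over such segments in the ball $|p|\le r/\sqrt n$, and using $dy=n^{d/2}dp$, we get $b\le Cn^{-1/2}$. The Efron–Stein inequality now yields
$$\operatorname{var}U\le Cn\,\mathrm E[b(X_1)^2]\le Cn^{-1/2},$$
uniformly in $w$.

For fixed $\varepsilon$, the Gaussian factor in (13) is bounded and Lipschitz in $y$, uniformly in $S_m$. Approximate it by a step function on a fixed fine grid, and apply the variance bound on each cell with $w=h_n$. This proves the claim.

By Lemmas 1 and 2, $\mathrm E[\hat g(\Phi^I_{n,p})]=\mathrm E[\hat g(\Phi)]+O(\varepsilon)+o(1)$, uniformly for $|y|\le r$. Define the bilinear form
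$$\mathcal I_n(Y,h)=\det\Lambda\cdot\mathrm E\Bigl[Y\int_{|y|\le r}h(p)\,\gamma_{\varepsilon\Gamma}\bigl(S_m/\sqrt n-\Lambda y\bigr)dy\Bigr],$$
and note that $\mathcal I_n(1,1)\le1$. Taking $\varepsilon$ small and then $n$ large, we obtain from (12)
$$\mathrm E[Y_nh_n(\mu_n)g(\Phi_n)]\le\mathcal I_n(Y_n,h_n)\,\mathrm E^*[g]+3\beta .\tag{14}$$

The parameters can be chosen so that (14) also holds when any of $Y_n$, $h_n$, $g$ is replaced by one minus itself. The left sides of these eight inequalities add up to $1$, and the right sides add up to at most $1+24\beta$. So each is an equality up to $O(\beta)$. Adding those for $g$ and $1-g$ gives $\mathcal I_n(Y_n,h_n)=\mathrm E[Y_nh_n(\mu_n)]+O(\beta)$. Since $\beta$ is arbitrary, the result follows. ∎

## 5. The main result

As in [16], let $W^n_0=0$ and $W^n_k=k\mu_k/\sqrt n$. Put $\Sigma=\Lambda^{-1}\Gamma\Lambda^{-1}$.

Let $\mu_n^{(I)}$ be the mean of $X_1,\dots,X_n$ with the observations indexed by $I$ deleted. The delete-$m$ jackknife estimator of $\Sigma$ is
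$$J_{n,m}=\frac{n(n-m)}m\operatorname{cov}_I\bigl(\mu_n^{(I)}\bigr),$$
where the covariance is taken over a uniformly chosen subset $I$ of size $m$. The ordinary jackknife is $J_{n,1}$. Using normal coordinates at $\mu_n$ instead of $\mu$ changes the differences $\mu_n^{(I)}-\mu_n$ by a relative error $o(1)$, and does not affect the limits below.

In those limits, $\Phi$ has law $\mathrm P^*$ and is independent of $\xi_1,\xi_2,\dots$. Part (i) of the theorem is the functional form of the corrected central limit theorem of [12], and is included for comparison with the other parts.

**Theorem.** *Let $\mathbf M$ be a complete connected Riemannian manifold. Let $X_1$ have a continuous, compactly supported density and a unique Fréchet mean, at which the Hessian $\Lambda$ of $F$ is nonsingular. Then, as $n\to\infty$:*

(i) *The processes $\{W^n_{[nt]}\mid t\ge0\}$ converge weakly to a Brownian motion $V$ with covariance $t\Sigma$.*

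(ii) *The steps satisfy*
$$\bigl(n(\mu_{n+j}-\mu_n),\ \xi_{n+j}\bigr)_{j\ge1}\longrightarrow\bigl(A(S_j),\ \xi_j\bigr)_{j\ge1}$$
*in the mixing sense. Moreover $\mathrm P(n|\mu_{n+1}-\mu_n|>L)\le Ce^{-\kappa L}$.*

(iii) *For each $t\ge0$,*
$$\sum_{k<nt}\bigl(W^n_{k+1}-W^n_k\bigr)^{\otimes2}\longrightarrow t(\Sigma+\Omega)\quad\text{in }L^2,\qquad\text{where }\ \Omega=\mathrm E\bigl[R(\xi_1)^{\otimes2}\bigr].$$

(iv) *The jackknife $J_{n,1}$ converges in law to $J=\operatorname{cov}\bigl(A(-\xi_1)\mid\Phi\bigr)$.*

(v) *If $m\to\infty$, however slowly, and $m/n\to0$, then $J_{n,m}\to\Sigma$ in probability.*

*Proof.* (i) Apply Lemma 3 with $p=0$ and $L=n^{1/4}$. By Lemma 6(i), (6) and the Borel–Cantelli lemma, for each small $\varepsilon$ we have, a.s. for all large $n$,
$$|n\mu_n-\Lambda^{-1}S_n|\le C\sqrt\varepsilon\,\bigl(|S_n|+n^{1/4}\bigr).$$
The claim follows from Donsker's theorem.

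(ii) The gradient of the empirical Fréchet function vanishes at $\mu_n$. So, when both means lie in the $\delta$-ball, $n(\mu_{n+j}-\mu_n)$ minimises
$$\Phi_n(u)+n\sum_{i=n+1}^{n+j}\bigl\{c(\mu_n+u/n,X_i)-c(\mu_n,X_i)\bigr\}.\tag{15}$$
The second term is $Cj$-Lipschitz in $u$. Lemma 6 and (5) give tightness of the minimiser. They also give the exponential bound, because $n|\mu_{n+1}-\mu_n|\le Cn$ always.

The new observations are independent of the old ones and lie a.s. outside the closed set $\mathcal C_\mu$. As $\mu_n\to\mu$, the second term of (15) differs from $-\langle S_{n+j}-S_n,u\rangle$ by $o_{\mathrm P}(1)$, locally uniformly in $u$. The limiting function $\Phi-\langle S_j,\cdot\rangle$ has an a.s. unique minimiser. The Proposition and the continuous mapping theorem for minimisers now give (ii).

(iii) Put $D_k=k(\mu_{k+1}-\mu_k)$, so that
$$W^n_{k+1}-W^n_k=(D_k+\mu_{k+1})/\sqrt n .$$
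The terms $\mu_{k+1}$ tend to $0$ in $L^4$ and can be discarded. By (ii) and Lemma 4(ii),
$$\mathrm E[D_k^{\otimes2}]\to\mathrm E[A(\xi_1)^{\otimes2}]=\Sigma+\Omega .$$
For $0<a<b$, the vector $D_{[na]}$ is a function of the first $[na]+1$ observations. Mixing convergence at time $[nb]$, together with the exponential bound, shows that the covariances between entries of $D_{[na]}^{\otimes2}$ and $D_{[nb]}^{\otimes2}$ tend to $0$. These covariances are uniformly bounded. Integrating over $a$ and $b$ shows that the variance of each entry of $\frac1n\sum_{k<nt}D_k^{\otimes2}$ tends to $0$.

(iv) With probability tending to one, each $u_i=n(\mu_n^{(\{i\})}-\mu_n)$ minimises
$$\Phi_n(u)-n\bigl\{c(\mu_n+u/n,X_i)-c(\mu_n,X_i)\bigr\}.$$
By Lemma 6 and (5), $\max_i|u_i|$ is tight. Let $\pi_n$ be the empirical measure of the pairs $(X_i,u_i)$. Passing to a subsequence and using Skorokhod's representation, we may assume that $(\Phi_n,\mu_n,\pi_n,\max_i|u_i|)$ converges a.s. Denote the limit of $\pi_n$ by $\pi$. Its first marginal is the law of $X_1$.

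Every point $(x,u)$ in the support of $\pi$ is a limit of atoms of $\pi_n$. If $x\notin\mathcal C_\mu$, then $u$ therefore minimises $\Phi+\langle\exp_\mu^{-1}(x),\cdot\rangle$. This minimiser is unique for almost every $x$. So $\pi$ is the conditional law of $(X_1,A(-\xi_1))$ given $\Phi$. Since $J_{n,1}$ is $(n-1)/n$ times the covariance of $u$ under $\pi_n$, the claim follows.

(v) Put $k=n-m$, $I=\{k+1,\dots,n\}$ and $s=-\sum_{i\in I}\partial_pc(\mu_k,X_i)$. The event that $\mu_k$ or $\mu_n$ lies outside the $\delta$-ball is exponentially unlikely, and contributes $o(1)$ to the expectations below. Off this event, $k(\mu_n-\mu_k)$ minimises
$$\Phi_k+\Phi^I_{k,\mu_k}-\langle s,\cdot\rangle .$$
Apply Lemma 6(iii) to the first term. Apply Lemma 3, conditionally on $X_1,\dots,X_k$, to the second. Since $m/k\to0$, their sum is $(3\varepsilon,L)$-close to $Q$ for a random $L$ with exponential tails.

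Conditioning on $\mu_k$ and using Lemma 6(ii), we also have
$$\mathrm E|s-(S_n-S_k)|^2\le o(m)+Cm^2\,\mathrm E|\mu_k|^2=o(m).$$
Because $m\to\infty$ and $\varepsilon$ is arbitrary, (6) gives
$$\mathrm E\bigl|k(\mu_n-\mu_k)-\Lambda^{-1}(S_n-S_k)\bigr|^2=o(m).$$
By exchangeability, the same estimate holds for every deleted set $I$ of size $m$. So, up to an error tending to $0$ in $L^1$, $J_{n,m}$ equals
$$\frac n{m(n-m)}\,\Lambda^{-1}\operatorname{cov}_I\Bigl(\sum_{i\in I}\xi_i\Bigr)\Lambda^{-1}=\Lambda^{-1}\hat\Gamma_n\Lambda^{-1},$$
where $\hat\Gamma_n$ is the sample covariance of $\xi_1,\dots,\xi_n$. This tends to $\Sigma$. ∎

The Theorem determines exactly when the steps have a Markov description.

**Corollary.** *Under the same assumptions, the following are equivalent.*

(a) *$\int_{\mathcal C_\mu}f\,d\mathcal H^{d-1}=0$.*

(b) *$n(\mu_{n+1}-\mu_n)-H^{-1}\xi_{n+1}\to0$ in probability.*

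(c) *There are Borel maps $G_n$, which may depend on $f$, such that $n\rho\bigl(\mu_{n+1},G_n(\mu_n,X_{n+1})\bigr)\to0$ in probability.*

(d) *The quadratic variation of $W^n$ converges to that of $V$.*

(e) *The jackknife $J_{n,1}$ is consistent for $\Sigma$.*

*When these fail, $\mathrm E[J]-\Sigma$ is positive semidefinite and nonzero, and $J$ is not a.s. constant.*

*Proof.* Condition (a) says that $\nu=0$. In that case $\Lambda=H$ and $A(s)=H^{-1}s$, so (b), (d) and (e) follow from the Theorem. Clearly (b) implies (c).

Now let $\nu\ne0$. Since $\xi_1$ has a density, Lemma 4(iii) gives $R(\xi_1)\ne0$ a.s. So $\Omega\ne0$ and (d) fails. By Lemma 4(ii), the cross terms in $\mathrm E[J]$ vanish, and
$$\mathrm E[J]=\Sigma+\mathrm E\bigl[\operatorname{cov}(R(-\xi_1)\mid\Phi)\bigr].$$
The last term is nonzero by Lemma 4(iii), so (e) fails. By Lemma 4(iv), $J=H^{-1}\Gamma H^{-1}$ with positive probability. The determinant of this matrix is less than $\det\Sigma\le\det\mathrm E[J]$, so $J$ is not constant.

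Finally, suppose that (c) holds while $\nu\ne0$. Put $D_n'=n(G_n(\mu_n,X_{n+1})-\mu_n)$. For Lipschitz $g:\mathbb R^d\to[0,1]$, let $\bar g(s)=\mathrm E^*[g(A(s))]$. The proof of part (ii) of the Theorem applies with $X_{n+1}$ fixed at any $x\in\operatorname{supp}f\setminus\mathcal C_\mu$, and $g(D_n')$ is then a function of $\mu_n$. Integrating the mixing convergence over $x$ gives
$$\mathrm E\bigl[g(D_n')\{g(D_n)-\bar g(\xi_{n+1})\}\bigr]\to0 .$$
By (c), we may replace $D_n'$ by $D_n$. In the limit, $g(A(\xi_1))$ has zero conditional variance given $\xi_1$. As $g$ is arbitrary, $A(\xi_1)=\mathrm E[A(\xi_1)\mid\xi_1]=\Lambda^{-1}\xi_1$ a.s. This contradicts $R(\xi_1)\ne0$. ∎

For a positive density on a compact manifold, (a) is a condition on the cut locus alone. It holds on spheres of dimension at least two and on complex projective spaces, and hence for planar shapes. It fails whenever $\mathbf M$ is not simply connected: if $\mathcal H^{d-1}(\mathcal C_\mu)=0$, every loop can be perturbed into the contractible set $\mathbf M\setminus\mathcal C_\mu$. Tori, real projective spaces, real Grassmannians and $SO(3)$ are therefore all in the second case. On these spaces, replacing $H$ by $\Lambda$ gives the correct limiting diffusion, but no recursion in $\mu_n$ and $X_{n+1}$ gives the correct steps.

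On the circle, Lemma 5 and part (iii) of the Theorem give (1). The excess can be large. For $f(x)=(1+\frac12\cos x)/2\pi$ we find $\Sigma\approx9.2$ and $\Sigma+\Omega\approx40.6$.

The excess also appears in stochastic integrals against the path. Summation by parts, with parts (i) and (iii) of the Theorem, shows that
$$\sum_{k<nt}\bigl\langle W^n_k,\,W^n_{k+1}-W^n_k\bigr\rangle\longrightarrow\int_0^t\langle V_s,dV_s\rangle-\frac t2\operatorname{tr}\Omega$$
in law. The drift on the right cannot be read from the limiting diffusion alone.
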